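\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\Grad}{\mathrm{Grad}}
\newcommand{\Cons}{\mathrm{Cons}}
\newcommand{\QT}{\texttt{QuanTimed-DSGD}}

\title{A Short Analysis of Robust and Communication-Efficient\\ Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of nodes that jointly minimize an empirical risk while sending quantized messages and computing gradients under a deadline. Reisizadeh, Taheri, Mokhtari, Hassani and Pedarsani introduced \QT{} for this task and gave a rate of $\cO(T^{-1/3})$ for both stationarity and consensus on non-convex losses. We derive the two bounds from one elementary inequality for biased SGD, applied once to the average model and once to the disagreement between models. No separate consensus lemma is needed, and no constant gets worse. Their strongly convex theorem follows by expanding one square around an explicit point, with a gain of a factor $n$ in the network term. The original non-convex proof applies its variance bounds at the iterates, and so does ours. We show that without this convention the rates remain true, but the stated consensus coefficient is false.
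\end{abstract}

\section{Introduction}

In collaborative learning, several nodes train one model on data that stays where it was collected, and each node talks only to its neighbors. Slow nodes and long messages both delay such a system. The \QT{} method of Reisizadeh et al.~\cite{source} addresses the first difficulty with a deadline on local computation and the second with quantization.

The main theorem of \cite{source} concerns smooth non-convex losses. It says that the squared gradient at the average model and the consensus error are both $\cO(T^{-1/3})$, on average over $T$ iterations. Its proof expands the iterates in powers of the mixing matrix and estimates ten auxiliary terms. A companion theorem gives the rate $\cO(T^{-\delta})$, for any $\delta<1/2$, on strongly convex losses. Its proof locates the minimizer of a penalty function by means of a second algorithm and a convergence theorem from \cite{yuan}.

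We give short, self-contained proofs of both theorems, based on two ideas.

First, \emph{consensus is itself a stationarity statement}. Let $A=I-W$, where $W$ is the mixing matrix, and let $\al,\eps$ be the step-sizes of the method. The disagreement between the models performs biased SGD on $\frac12\|y\|^2$ with matrix step-size $\eps A$, and it starts at the minimizer. The gradient of this function is the disagreement itself. Thus the descent inequality, which is needed for the average model in any case, also bounds the consensus error. The non-convex proof consists of that inequality and two substitutions.

Second, in the strongly convex case \emph{there is no need to find the fixed point of the iteration}. We shift the optimum by $\al$ times the Lagrange multiplier of the consensus constraint and measure distances from there. The usual one-step computation for SGD then gives the whole bound.

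\medskip
\noindent\textbf{Related Work.}
Decentralized gradient methods were analyzed for convex losses in \cite{nedic,yuan} and for non-convex losses in \cite{lian}, whose argument is the model for the one in \cite{source}. The quantized update comes from \cite{exact}. Versions with diminishing step-sizes and time-varying graphs are treated in \cite{imperfect,dimix}.

For non-convex losses, the simplest earlier route that we know is the one in Koloskova et al.~\cite{koloskova}; see \cite{takezawa} for a recent refinement. It pairs a descent lemma for the average with a consensus lemma. Even on a fixed graph, the second lemma takes a contraction estimate, a Young inequality tuned to the spectral gap, and the solution of the resulting recursion. We keep the standard splitting into average and disagreement, and remove these three steps. Our argument uses a fixed symmetric $W$, as in \cite{source}, whereas \cite{koloskova} also covers changing graphs. The descent inequality is not new: see \cite{ghadimi} and, for biased gradients and scalar steps, \cite{ajalloeian}. Reading gossip as a gradient step on a quadratic is also classical \cite{yuan}. Our contribution is to use that inequality in place of the consensus lemma.

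For strongly convex losses, the closest work is the contraction framework of Larsson and Michelusi~\cite{larsson}. They prove a theorem on noisy contractions and then bound the distance from the fixed point to the optimum with a mean Hessian theorem. Our explicit reference point makes the second stage unnecessary. The same shift appears, for a variant of the update, as the disagreement part of the first-order expansion of the fixed point in \cite{versini}. We also borrow two devices from the SGD literature: bounding the gradient noise at a single point \cite{needell}, and bounding gradients by function values \cite{khaled}.

\section{Problem Setup}

Let $\ell(x,\theta)$ be a loss with parameter $x\in\R^p$, and let $L(x)=\E_{\theta\sim\mathcal P}\,\ell(x,\theta)$ be the population risk. Each of $n\ge2$ nodes holds $m$ samples $\theta_i^1,\dots,\theta_i^m$, all drawn independently from $\mathcal P$. The local and global objectives are
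\[
f_i(x)=\frac1m\sum_{j=1}^m\ell(x,\theta_i^j),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
\]
Node $i$ keeps a model $x_{i,t}$ at iteration $t$, and $\bar x_t$ denotes the average model. For strongly convex losses, the models should approach the minimizer $x^*$ of $f$. For non-convex losses, we want to make
\[
\Grad_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2
\qquad\text{and}\qquad
\Cons_T=\frac1T\sum_{t=0}^{T-1}\frac1n\sum_{i=1}^n\E\|x_{i,t}-\bar x_t\|^2
\]
small. Expectations cover both the data and the algorithm.

\section{The \QT{} Method}

We recall the algorithm and the computation model of \cite{source}.

\medskip
\noindent\textbf{Deadline-Based Gradient Computation.}
At iteration $t$, node $i$ works for a time $T_d$ at speed $V_{i,t}$. The speeds are independent copies of a random variable $V$. As in the analysis of \cite{source}, $VT_d$ is taken to be a positive integer. The node processes a uniformly random batch $\mathcal S_{i,t}$ of $\min\{V_{i,t}T_d,m\}$ of its samples, which defines
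\[
\widetilde\nabla f_{i,t}(x)=\frac1{|\mathcal S_{i,t}|}\sum_{\theta\in\mathcal S_{i,t}}\nabla\ell(x,\theta).
\]

\noindent\textbf{Quantized Message-Passing.}
Node $i$ sends $Q(x_{i,t})$ to its neighbors, where $Q$ is a random quantizer. Speeds, batch selections and quantizations use fresh independent randomness at every node and iteration.

\medskip
\noindent\textbf{Algorithm Update.}
Let $w_{ij}$ be weights that vanish for distinct non-adjacent nodes. Starting from $x_{i,0}=0$, the method sets
\begin{equation}\label{eq:update}
x_{i,t+1}=(1-\eps+\eps w_{ii})\,x_{i,t}+\eps\sum_{j\ne i}w_{ij}Q(x_{j,t})-\al\eps\,\widetilde\nabla f_{i,t}(x_{i,t}).
\end{equation}

\section{Convergence Analysis}

We state the results here and prove them in Section~\ref{sec:supp}. Assumptions and theorems are numbered as in \cite{source}.

\begin{assumption}\label{a:W}
The matrix $W=(w_{ij})$ is symmetric with non-negative entries, $W\mathbf 1=\mathbf 1$, and the kernel of $I-W$ is spanned by $\mathbf 1$.
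\end{assumption}

\begin{assumption}\label{a:Q}
For every $x$, $\E\,Q(x)=x$ and $\E\|Q(x)-x\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a:K}
Each $\ell(\cdot,\theta)$ is $K$-smooth, that is, its gradient is $K$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:var}
For every $x$, $\E_\theta\nabla\ell(x,\theta)=\nabla L(x)$ and $\E_\theta\|\nabla\ell(x,\theta)-\nabla L(x)\|^2\le\gamma^2$.
\end{assumption}

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$ be the eigenvalues of $W$, and put $\rho=1-\lambda_2$. The bounds in \cite{source} use $1-\beta$, where $\beta=\max\{|\lambda_2|,|\lambda_n|\}$. Since $\rho\ge1-\beta$, ours remain valid with $1-\beta$ in place of $\rho$. Following \cite{source}, set
\[
\gamma_1^2=\gamma^2\Big(\frac1m+\frac1{nm}\Big),\qquad
\gamma_2^2=2\gamma^2\max\Big\{\frac{\E[1/V]}{T_d},\frac1m\Big\}.
\]
At deterministic points $x,x_1,\dots,x_n$, Assumption~\ref{a:var} gives (see Section~\ref{sec:noise})
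\begin{equation}\label{eq:var}
\frac1n\sum_{i=1}^n\E\|\nabla f_i(x)-\nabla f(x)\|^2\le\gamma_1^2,\qquad
\frac1n\sum_{i=1}^n\E\|\widetilde\nabla f_{i,t}(x_i)-\nabla f_i(x_i)\|^2\le\gamma_2^2 .
\end{equation}
The proofs in \cite{source} use Assumption~\ref{a:var} \emph{along the iterates}: they take \eqref{eq:var} to hold also at $x=\bar x_t$ and $x_i=x_{i,t}$ (see the terms called $T_4$ and $T_8$ there). Because the iterates depend on the data, this is a hypothesis and does not follow from the pointwise bound. Theorem~\ref{thm:convex} below does not need it. Theorem~\ref{thm:nonconvex} adopts it, and Proposition~\ref{prop} describes what happens without it.

\subsection{Strongly Convex Setting}

\begin{assumption}\label{a:mu}
For some $\mu>0$ and all $x,y,\theta$, we have $\langle\nabla\ell(x,\theta)-\nabla\ell(y,\theta),x-y\rangle\ge\mu\|x-y\|^2$.
\end{assumption}

\begin{theorem}[Strongly Convex Losses]\label{thm:convex}
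Let Assumptions~\ref{a:W}--\ref{a:mu} hold. Fix $\delta\in(0,1/2)$ and take $\al=T^{-\delta/2}$, $\eps=T^{-3\delta/2}$. For all $T$ beyond a threshold that depends only on $K,\mu,\delta$,
\[
\frac1n\sum_{i=1}^n\E\|x_{i,T}-x^*\|^2\le
\Big(\frac{8D^2(K/\mu)^2}{n\rho^2}+\frac{2\sigma^2}{\mu}\Big)\frac1{T^{\delta}}
+\frac{6\gamma_2^2}{\mu}\,\frac1{T^{2\delta}},
\]
where $D^2=2K\sum_{i=1}^n\E[f_i(0)-\min f_i]$.
\end{theorem}

\begin{remark}
This is the bound of \cite[Theorem 1]{source} with $D^2$ improved to $D^2/n$. The expectation appears in $D^2$ because the data are random.
\end{remark}

\subsection{Non-convex Setting}

Let $\Delta$ be a constant with $f(0)-\inf f\le\Delta$ almost surely. This initial gap also enters the proof in \cite{source}, where it is absorbed in the $\cO$-notation. For Theorem~\ref{thm:nonconvex} it is enough that the inequality hold in expectation.

\begin{theorem}[Non-convex Losses]\label{thm:nonconvex}
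Let Assumptions~\ref{a:W}--\ref{a:var} hold, the last one along the iterates. Take $\al=T^{-1/6}$ and $\eps=T^{-1/2}$, with $T\ge\max\{(1-\lambda_n)^2,\,K^{3/2},\,(2K/\rho)^6\}$. Then
\begin{align}
\Grad_T&\le\Big(2\Delta+\frac{K\sigma^2}{n}\Big)\frac1{T^{1/3}}+\frac{K\gamma_2^2}{n}\,\frac1{T^{2/3}}+K^2\,\Cons_T,\label{eq:grad}\\
\Cons_T&\le\frac{4\gamma_1^2}{\rho^2}\,\frac1{T^{1/3}}+\frac{2\sigma^2}{\rho}\,\frac1{T^{1/2}}+\frac{2\gamma_2^2}{\rho}\,\frac1{T^{5/6}}.\label{eq:cons}
\end{align}
\end{theorem}

\begin{remark}
The statement in \cite[Theorem 2]{source} suppresses $\Delta$ and the terms of order $T^{-1/2}$ and $T^{-5/6}$. With the same abbreviation, \eqref{eq:grad} and \eqref{eq:cons} become its two bounds,
\[
\cO\Big(\frac{K^2\gamma^2}{m(1-\beta)^2}+\frac{K\sigma^2}n\Big)\frac1{T^{1/3}}+\cO\Big(\frac{K\gamma_2^2}{n}\Big)\frac1{T^{2/3}}
\qquad\text{and}\qquad
\cO\Big(\frac{\gamma^2}{m(1-\beta)^2}\Big)\frac1{T^{1/3}}.
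\]
The suppressed terms are written out in the supplement of \cite{source}. Each of our coefficients, and our threshold on $T$, is at most its counterpart there.
\end{remark}

The next result is not used in the proof of either theorem. It shows that the reading of Assumption~\ref{a:var} matters for the coefficients but not for the rates.

\begin{proposition}\label{prop}
Take $\al=T^{-1/6}$ and $\eps=T^{-1/2}$. Let Assumptions~\ref{a:W}--\ref{a:var} hold, the last one only at deterministic points.
\begin{enumerate}
\item[(a)] Both $\Grad_T$ and $\Cons_T$ are $\cO(T^{-1/3})$, with constants depending only on $K,\rho,\sigma,\Delta$.
\item[(b)] For every integer $J\ge2$ there is an instance with $n=K=2$, $m=p=1$, $\beta=\sigma=0$ and $\gamma^2=4/J$ for which $\liminf_{T\to\infty}T^{1/3}\,\Cons_T\ge1-1/J$. Hence the leading coefficient of $\Cons_T$ is not bounded by an absolute constant times $\gamma^2/(m(1-\beta)^2)$.
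\end{enumerate}
\end{proposition}

\section{Supplementary Material}\label{sec:supp}

We give arrays $X=(x_1,\dots,x_n)\in(\R^p)^n$ the inner product $\langle X,Y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$, and identify $x\in\R^p$ with $(x,\dots,x)$. The average $\overline X$ and the disagreement $X^\perp=X-\overline X$ are then orthogonal projections of $X$. The operator $A=I-W$ acts on the node index. It vanishes on constant arrays, and on arrays of average zero its eigenvalues lie in $[\rho,1-\lambda_n]\subset(0,2]$. We write $A^{-1}$ for its inverse on that subspace.

The maps $G(X)=(\nabla f_i(x_i))_i$ and $\tG_t(X)=(\widetilde\nabla f_{i,t}(x_i))_i$ are $K$-Lipschitz, and $\overline{G(x)}=\nabla f(x)$. With $X_t=(x_{i,t})_i$, the update \eqref{eq:update} reads
\begin{equation}\label{eq:array}
X_{t+1}=X_t-\eps\big(AX_t+\al\tG_t(X_t)\big)+\eps q_t,\qquad
(q_t)_i=\sum_{j\ne i}w_{ij}\big(Q(x_{j,t})-x_{j,t}\big).
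\end{equation}
Let $\cF_t$ be generated by the data and the randomness before iteration $t$. By Assumptions~\ref{a:Q}--\ref{a:var} and induction, all iterates are square-integrable.

\subsection{Bounding the Noises}\label{sec:noise}

We first check \eqref{eq:var}. At a deterministic point, an average of $B$ independent sample gradients has mean squared distance at most $\gamma^2/B$ from $\nabla L$. The first bound follows because $G(x)^\perp$ is a projection of $G(x)-\nabla L(x)$. For the second, we have $\E[1/|\mathcal S_{i,t}|]\le\E[1/V]/T_d+1/m$. Centering the batch gradient at $\nabla f_i$, its mean given the data, instead of at $\nabla L$ can only reduce its mean squared error.

Next define the total noise and its size by
\[
N_t=q_t-\al\big(\tG_t(X_t)-G(X_t)\big),\qquad v_t=\sigma^2+\al^2\,\E\|\tG_t(X_t)-G(X_t)\|^2 .
\]
Given $\cF_t$, the $n$ quantization errors and the $n$ sampling errors are independent and centered, so their variances add. The weights are non-negative and their rows and columns sum to one. Therefore
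\begin{equation}\label{eq:noise}
\E[N_t\mid\cF_t]=0,\qquad \E\|q_t\|^2\le\sigma^2,\qquad \E\|N_t\|^2\le v_t,\qquad \E\|\overline{N_t}\|^2\le v_t/n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:convex}}

The array $G(x^*)$ has average $\nabla f(x^*)=0$, so we may define the reference point
\[
Y=x^*-\al A^{-1}G(x^*).
\]
To bound its size, recall that a gradient step of length $1/K$ on a $K$-smooth function $\psi$ shows that
\begin{equation}\label{eq:self}
\|\nabla\psi(x)\|^2\le2K\big(\psi(x)-\inf\psi\big).
\end{equation}
Put $d^2=\frac{2K}{n\rho^2}\sum_i(f_i(0)-\min f_i)$. By \eqref{eq:self} and $f(x^*)\le f(0)$, both $\|G(0)\|$ and $\|G(x^*)\|$ are at most $\rho d$. Strong convexity gives $\mu\|x^*\|\le\|\nabla f(0)\|\le2d$. Hence
\[
\|Y-x^*\|\le\al d,\qquad R:=\|Y\|+\|x^*\|\le(1+4/\mu)\,d .
\]

Since $AY=-\al G(x^*)$, the update \eqref{eq:array} is $X_{t+1}=X_t-\eps U_t+\eps q_t$, where
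\[
U_t=A(X_t-Y)+\al\big(\tG_t(X_t)-G(x^*)\big).
\]
Write $u_t=\|X_t-Y\|$. Adding and subtracting $G(Y)$, and using $A\succeq0$ and Assumption~\ref{a:mu}, gives the first line below. Comparing both gradient terms in $U_t$ with their values at $0$ gives the second:
\begin{align*}
2\big\langle X_t-Y,\E[U_t\mid\cF_t]\big\rangle&\ge2\al\mu u_t^2-2\al^2Kd\,u_t\ge\tfrac32\al\mu u_t^2-2\al^3K^2d^2/\mu,\\
\|U_t\|&\le(2+K)u_t+\al KR+\al\|\tG_t(0)-G(0)\|.
\end{align*}
Now expand $u_{t+1}^2$. The cross terms containing $q_t$ have mean zero. If $T^\delta\ge6(2+K)^2/\mu$, then $3\eps^2(2+K)^2\le\al\eps\mu/2$ and $\al\eps\mu\le1$. Using \eqref{eq:var} at the point $0$, we obtain
\[
\E u_{t+1}^2\le(1-\al\eps\mu)\,\E u_t^2+\frac{2\al^3\eps K^2}{\mu}\,\E d^2+\eps^2\sigma^2+3\al^2\eps^2\big(\gamma_2^2+K^2\,\E R^2\big).
\]
Iterating from $u_0\le R$ yields
\[
\E u_T^2\le\Big(\frac{2K^2}{\mu^2}\,\E d^2+\frac{\sigma^2}\mu\Big)\frac1{T^{\delta}}+\frac{3\gamma_2^2}{\mu T^{2\delta}}
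+\Big(e^{-\mu T^{1-2\delta}}+\frac{3K^2}{\mu T^{2\delta}}\Big)\E R^2 .
\]
The last term is at most $T^{-\delta}\,\E d^2$ once $T$ exceeds a threshold depending only on $K,\mu,\delta$. The theorem now follows from $\|X_T-x^*\|^2\le2u_T^2+2T^{-\delta}d^2$, since $K\ge\mu$ and $\E d^2=D^2/(n\rho^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

The only tool is the descent inequality for biased SGD, written with a matrix step-size $P$. We use the notation $\|y\|_P^2=\langle y,Py\rangle$.

\begin{lemma}\label{lem}
Let $\Phi$ be a $\Lambda$-smooth function on a Euclidean space, possibly depending on the data, and let $P$ be symmetric with $0\preceq P\preceq I/\Lambda$. Suppose that
\[
y_{t+1}=y_t-P\big(\nabla\Phi(y_t)+b_t\big)+\xi_t,
\]
where all terms are square-integrable, $y_t$ and $b_t$ are $\cF_t$-measurable, and $\E[\xi_t\mid\cF_t]=0$. Then, for every $k$,
\[
\sum_{t<k}\E\|\nabla\Phi(y_t)\|_P^2\le2\,\E[\Phi(y_0)-\Phi(y_k)]+\sum_{t<k}\E\big[\|b_t\|_P^2+\Lambda\|\xi_t\|^2\big].
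\]
\end{lemma}

\begin{proof}
Let $g=\nabla\Phi(y_t)$. Smoothness and $\Lambda P^2\preceq P$ give
\begin{align*}
2\,\E[\Phi(y_{t+1})-\Phi(y_t)]&\le\E\big[-2\langle g,P(g+b_t)\rangle+\|g+b_t\|_P^2+\Lambda\|\xi_t\|^2\big]\\
&=\E\big[-\|g\|_P^2+\|b_t\|_P^2+\Lambda\|\xi_t\|^2\big].
\end{align*}
Sum over $t<k$.
\end{proof}

The two projections of \eqref{eq:array} both have the form required by the lemma:
\begin{align}
X_{t+1}^\perp&=X_t^\perp-\eps A\,\big(X_t^\perp+\al A^{-1}G(X_t)^\perp\big)+\eps N_t^\perp,\label{eq:perp}\\
\bar x_{t+1}&=\bar x_t-\al\eps\,\big(\nabla f(\bar x_t)+\overline{G(X_t)-G(\bar x_t)}\big)+\eps\overline{N_t}.\label{eq:mean}
\end{align}
The three conditions on $T$ say that $\eps A\preceq I$, $\al\eps\le1/K$ and $\al K\le\rho/2$. Put $M_t=\E\|X_t^\perp\|^2$ and $\zeta_t^2=\E\|G(\bar x_t)^\perp\|^2$. Since $G$ is $K$-Lipschitz,
\[
\E\|G(X_t)-G(\bar x_t)\|^2\le K^2M_t,\qquad \E\|G(X_t)^\perp\|^2\le2\zeta_t^2+2K^2M_t .
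\]

\noindent\textbf{Consensus.}
Apply Lemma~\ref{lem} to \eqref{eq:perp} on the arrays of average zero, with $\Phi(y)=\frac12\|y\|^2$, $\Lambda=1$ and $P=\eps A$. Here $\Phi(y_0)=0\le\Phi(y_k)$ and $A\succeq\rho I$, so \eqref{eq:noise} gives
\[
\eps\rho\sum_{t<k}M_t\le\sum_{t<k}\Big(\frac{\eps\al^2}{\rho}\big(2\zeta_t^2+2K^2M_t\big)+\eps^2v_t\Big).
\]
As $\al K\le\rho/2$, the $M_t$ terms on the right are at most half of the left side. Thus
\begin{equation}\label{eq:C}
\sum_{t<k}M_t\le\sum_{t<k}\Big(\frac{4\al^2\zeta_t^2}{\rho^2}+\frac{2\eps v_t}{\rho}\Big).
\end{equation}

\noindent\textbf{Stationarity.}
Apply Lemma~\ref{lem} to \eqref{eq:mean}, with $\Phi=f$, $\Lambda=K$ and $P=\al\eps I$:
\begin{equation}\label{eq:S}
\al\eps\sum_{t<k}\E\|\nabla f(\bar x_t)\|^2\le2\,\E[f(0)-f(\bar x_k)]+\sum_{t<k}\Big(\al\eps K^2M_t+\frac{K\eps^2v_t}{n}\Big).
\end{equation}

Along the iterates, \eqref{eq:var} says that $\zeta_t^2\le\gamma_1^2$ and $v_t\le\sigma^2+\al^2\gamma_2^2$. Take $k=T$. Dividing \eqref{eq:C} by $T$ gives \eqref{eq:cons}, and dividing \eqref{eq:S} by $\al\eps T$ gives \eqref{eq:grad}. \qed

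\subsection{Proof of Proposition~\ref{prop}}

\noindent\textbf{Part (a).}
Inequalities \eqref{eq:C} and \eqref{eq:S} were derived without \eqref{eq:var}. We bound $\zeta_t$ and $v_t$ by function values instead, in the manner of \cite{khaled}.

Replace $\ell(x,\theta)$ by $\ell(x,\theta)-\ell(0,\theta)+\Delta$. The gradients are unchanged, $f(0)=\Delta$, and $f\ge0$ almost surely. If $\ell(x,\theta)<0$ had positive probability for some $x$, then by independence so would $f(x)<0$. Taking rational $x$ and using continuity, we conclude that $\ell(\cdot,\theta)\ge0$ almost surely.

Put $\phi_t=\E f(\bar x_t)$. Applying \eqref{eq:self} to the local losses and to the batch losses at $\bar x_t$ gives
\[
\zeta_t^2\le2K\phi_t,\qquad
v_t\le\sigma^2+\al^2\,\E\|\tG_t(X_t)\|^2\le\sigma^2+\al^2\big(4K\phi_t+2K^2M_t\big).
\]
Let $S_k=\sum_{t<k}(1+\phi_t)$, and let $C,C'$ denote constants depending only on $K,\rho,\sigma$. Insert these bounds in \eqref{eq:C}. For large $T$ the new $M_t$ terms are absorbed on the left, and $\eps\le\al^2$ gives
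\[
\sum_{t<k}M_t\le C\al^2S_k,\qquad\sum_{t<k}v_t\le CS_k .
\]
Since $\al^3\eps=\eps^2=1/T$, inequality \eqref{eq:S} becomes
\[
\phi_k+\frac{\al\eps}2\sum_{t<k}\E\|\nabla f(\bar x_t)\|^2\le\Delta+\frac{C'}{T}S_k .
\]
By induction, $1+\phi_k\le(1+\Delta)(1+C'/T)^k\le(1+\Delta)e^{C'}$ for $k\le T$. Hence $S_T=\cO(T)$. The last two displays, with $k=T$, give $\Cons_T=\cO(\al^2)$ and $\Grad_T=\cO(1/(\al\eps T))$. Both are $\cO(T^{-1/3})$.

\medskip
\noindent\textbf{Part (b).}
Take $w_{ij}=1/2$ and $Q(x)=x$. Let $\theta$ be uniform on $\{4,8,\dots,4J\}$, and define the loss by $\ell(0,\theta)=0$ and
\[
\ell'(x,\theta)=-1+2\,(1-|x-\theta|)_++(x-4J-1)_+ .
\]
These finitely many losses are $2$-smooth and bounded below. At any $x$ the middle term is non-zero for at most one $\theta$, so Assumption~\ref{a:var} holds with $\gamma^2=4/J$.

With probability $1-1/J$ the two nodes hold different samples, say $\theta_1<\theta_2$. Their update is
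\[
x_i\mapsto(1-\eps/2)\,x_i+(\eps/2)\,x_{3-i}-\al\eps\,\ell'(x_i,\theta_i),\qquad i=1,2 .
\]
For large $T$ this map is non-decreasing in both coordinates, and it fixes $(\theta_1,\theta_1+2\al)$. The iterates start below that point and therefore stay below it. In particular $x_{2,t}\le\theta_2-1$, so $\ell'(x_{2,t},\theta_2)=-1$ and
\[
x_{2,t+1}-x_{2,t}=\eps\big(\al-(x_{2,t}-\bar x_t)\big).
\]
Summing over $t<T$ gives
\[
\frac1T\sum_{t<T}(x_{2,t}-\bar x_t)=\al-\frac{x_{2,T}}{\eps T}\ge T^{-1/6}-4J\,T^{-1/2}.
\]
For two nodes, $\|X_t^\perp\|^2=(x_{2,t}-\bar x_t)^2$. Jensen's inequality therefore yields $\Cons_T\ge(1-1/J-o(1))\,T^{-1/3}$. \qed

\end{document}
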